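\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Mat}[1]{\mathrm{M}_{#1}(\mathbb{C})}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\E}[1]{\mathbb{E}\left(#1\right)}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

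\title{On Operator-Valued Semicircular Mixtures:\\ Identifiability from the Mean Cauchy Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An operator-valued semicircular mixture is a Hadamard product $A\circ\bX$, where $A$ is a random symmetric $d\times d$ matrix with non-negative entries having all moments and $\bX$ is a selfadjoint matrix of free circular elements. We characterize when two mixtures have the same mean $\Mat{d}$-valued Cauchy transform on the matrix upper half-plane. This transform separates all laws of $A$ if and only if $d\le2$. Among laws for which $A\circ A$ has an exponential moment, it carries exactly the same information as the mean resolvent of the ordinary random matrix $A\circ A$. Its $k$-th amplification separates all laws of $A$ if $d\le k^2$ and fails to do so if $d>2k^2$.
\end{abstract}

\section{Introduction}

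We begin by describing an inverse problem for semicircular mixtures, our answer to it and its relation to earlier work. The precise statements are in Sections \ref{Section:LevelOne} and \ref{Section:Amplified}, and the proofs are collected in Section \ref{Section:Proofs}.

Diaz \cite{Diaz} introduced semicircular mixtures $\bH=A\circ\bX$ as limits of block Gaussian matrices whose block variances are themselves random. In a multiantenna channel, $\bX$ accounts for the fast fluctuations and $A$ for the slow variation of the channel statistics. He showed how to compute the mean Cauchy transform $\calG_\bH$ from the law of $A$, and he pointed out the analogy with Gaussian mixtures. A basic question about any family of mixtures is whether the mixing law can be recovered \cite{Teicher}. If $\bX$ is replaced by a Gaussian matrix the answer is yes, because the characteristic function of the mixture is the Laplace transform of the variance profile $S=A\circ A$. In free probability the Cauchy transform takes the place of the characteristic function, so we ask:
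\begin{center}
{\it Does $\calG_\bH$ determine the law of $A$? If not, what exactly does it determine?}
\end{center}

The transform has $d^2$ variables and $A$ has only $d(d+1)/2$, which suggests a positive answer. We prove that the answer is positive for $d\le2$ and negative for every $d\ge3$. In every dimension, knowing $\calG_\bH$ on the upper half-plane is equivalent to knowing, for each positive vector $p$, the law of $Sp$ and the conditional means of the minors of $S$ given $Sp$ (Theorem \ref{Thm:Main}). We use only the assumption of \cite{Diaz} that the entries of $A$ have all moments. Thus laws that are not determined by their moments are allowed, such as the lognormal laws used to model shadowing. If $S$ has an exponential moment, the same information is contained in the mean resolvent $B\mapsto\E{(B-S)^{-1}}$ (Theorem \ref{Thm:Resolvent}). The loss of information for $d\ge3$ has a concrete cause: the solution of the non-linear fixed point equation for the Cauchy transform satisfies a {\it linear} differential equation with constant coefficients in the variances (Corollary \ref{Cor:Threshold}).

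The closest inverse results that we know concern non-random parameters and scalar distributions. Hayase \cite{Hayase} proved identifiability, up to rotations, for the free deterministic equivalents of the compound Wishart and signal-plus-noise models. Bisi, Cunden, Hartarsky and Wagner \cite{BCHW} classified the variance profiles shaped as Young diagrams that share a limiting spectral distribution. On the operator-valued side, it goes back to Voiculescu that {\it all} the amplifications of the Cauchy transform together determine the operator-valued moments \cite{Voiculescu,BPV}. For a mixture this yields the joint moments of $S$. We show that a single amplification, of order $\lceil\sqrt d\,\rceil$, determines the law of $S$ itself, and that no order below $\sqrt{d/2}$ does so for all laws (Theorem \ref{Thm:Amplified}). We are not aware of earlier identifiability results for operator-valued semicircular mixtures.

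The proofs borrow three classical tools: the change of variables behind the Kac--Rice formula \cite{AW}, multivariate Lagrange inversion \cite{Good,BCW}, and the decomposition of the polynomials on symmetric matrices under the general linear group \cite{GW}. The way in which only some components of this decomposition appear is reminiscent of the degeneration of powers of the determinant at the Wallach points \cite{FK}.

\section{Notation and Setting}

We fix a positive integer $d$ and a tracial $C^*$-probability space $(\mathcal A,\varphi)$. We let $\bX\in\mathrm M_d(\mathcal A)$ be selfadjoint, with entries forming a free circular family up to symmetry and $\varphi(\bX_{i,j}\bX_{k,l})=\delta_{i,l}\delta_{j,k}$. The map $E$ applies $\varphi$ entrywise, $\mathbb E$ is the classical expectation, $\circ$ is the Hadamard product and $\Tr$ is the unnormalized trace. We write $\Mat{n}^\pm=\{B \mid \pm\Im B>0\}$.

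The cone of real symmetric $d\times d$ matrices with non-negative entries is $\calS$, and $|S|=\sum_{i,j}S_{i,j}$. A {\it minor} of $S$ is the determinant of any square submatrix, including the empty minor $1$. A {\it form} is a homogeneous polynomial in the entries of $S$. The coefficient of $\eps^m$ in a Taylor series is denoted by $[\eps^m]$.

For $k\ge1$ we view $\Mat{dk}$ as $d\times d$ matrices with $k\times k$ blocks, and $\Pi$ denotes the block diagonal part. Let $\calV_k$ be the real space of selfadjoint block diagonal matrices $w=w_1\oplus\cdots\oplus w_d$, with $\langle w,w'\rangle=\Tr(ww')$. Each $S\in\calS$ acts on block diagonal matrices by $(Sw)_i=\sum_jS_{i,j}w_j$, and this action is symmetric on $\calV_k$. We identify $\calV_1$ with $\R^d$.

\section{Definitions}

The first definition, and the case $k=1$ of the second, are taken from \cite{Diaz}.

\begin{definition}
A semicircular mixture is $\bH=A\circ\bX$, where $A$ is a random element of $\calS$ whose entries have finite moments of all orders. Its variance profile is $S=A\circ A$ and its mixing law is the law of $S$.
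\end{definition}

Since the entries of $A$ are non-negative, the laws of $A$ and $S$ determine each other. For a fixed $S\in\calS$ we put $\bH_S=(\sqrt{S_{i,j}}\,\bX_{i,j})_{i,j}$.

\begin{definition}
For $S\in\calS$ and $B\in\Mat{dk}^+$ let $G^{(k)}_S(B)=E\left((B-\bH_S\otimes\I_k)^{-1}\right)$. The $k$-th amplification of the mean Cauchy transform of a mixture $\bH$ with variance profile $S$ is
\begin{equation*}
\calG^{(k)}_\bH(B)=\E{G^{(k)}_S(B)},\qquad B\in\Mat{dk}^+.
\end{equation*}
We omit the superscript when $k=1$.
\end{definition}

These functions are holomorphic, so they are determined by their values at the points $\ii P$ with $P>0$. Equality of transforms always means equality on the upper half-plane.

\begin{definition}
We say that $\calG^{(k)}$ separates mixing laws if any two semicircular mixtures with $\calG^{(k)}_\bH=\calG^{(k)}_{\bH'}$ have the same mixing law.
\end{definition}

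\section{Identifiability from the Mean $\Mat{d}$-Valued Cauchy Transform}
\label{Section:LevelOne}

For a positive definite $P\in\Mat{dk}$ let $\calO_P=\{w\in\calV_k\mid P+w>0\}$. For $w\in\calO_P$ put
\begin{equation*}
V_P(w)=(P+w)^{-1},\qquad p_P(w)=\Pi(V_P(w)),
\end{equation*}
and let $C_P(w)$ be the linear map $h\mapsto\Pi(V_P(w)hV_P(w))$ on $\calV_k$. None of these objects depends on $S$. The following formula, of Kac--Rice type, describes the mean Cauchy transform without solving any fixed point equation.

\begin{proposition}
\label{Prop:KacRice}
Let $\bH$ be a semicircular mixture with variance profile $S$, and let $\psi$ be a continuous function on $\calV_k$ with compact support in $\calO_P$. Then
\begin{equation*}
\int\psi(\xi)\,\ii\calG^{(k)}_\bH(\ii P+\ii\xi)\,\dif\xi=\int_{\calO_P}V_P(w)\,\mathbb E\Big(\psi\big(w-Sp_P(w)\big)\det\big(\I+SC_P(w)\big)\Big)\dif w,
\end{equation*}
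where the determinant is that of a linear map on $\calV_k$.
\end{proposition}

For $k=1$ the right hand side involves $S$ only through vectors $Sp$ and, linearly, through its minors. Our main result is that all of this information can be recovered.

\begin{theorem}
\label{Thm:Main}
Let $\bH$ and $\bH'$ be semicircular mixtures with variance profiles $S$ and $S'$. Then $\calG_\bH=\calG_{\bH'}$ if and only if
\begin{equation}
\label{Eq:Criterion}
\E{M(S)g(Sp)}=\E{M(S')g(S'p)}
\end{equation}
for every minor $M$, every $p\in(0,\infty)^d$ and every bounded Borel function $g$ on $\R^d$.
\end{theorem}

Put $\partial_{i,j}=\frac{1+\delta_{i,j}}{2}\frac{\partial}{\partial S_{i,j}}$ and, when $d\ge3$, let $\calD=\det(\partial_{i,j})_{i,j=1}^3$.

\begin{corollary}
\label{Cor:Threshold}
The transform $\calG$ separates mixing laws if and only if $d\le2$. For $d\ge3$,
\begin{equation*}
\calD^2G_S(B)=0
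\end{equation*}
for all $B\in\Mat{d}^+$ and all $S$ in the interior of $\calS$. Moreover, for $d\ge3$ every mixing law with a density bounded away from zero on some ball shares its transform with infinitely many other mixing laws.
\end{corollary}

Several natural classes remain identifiable in all dimensions.

\begin{corollary}
\label{Cor:Classes}
The transform $\calG_\bH$ determines the law of each row of $S$ and the probability $\mathbb P(S=S_0)$ for each $S_0\in\calS$. In particular, $\calG_\bH=\calG_{\bH'}$ implies that the mixing laws coincide if one of them is discrete, or if both have independent entries up to symmetry.
\end{corollary}

The random matrix $S$ has a mean $\Mat{d}$-valued Cauchy transform of its own, in which no free probability is involved. For light tails it is equivalent to that of $\bH$.

\begin{theorem}
\label{Thm:Resolvent}
Let $\bH$ and $\bH'$ be semicircular mixtures such that $\E{e^{c|S|}}$ and $\mathbb E(e^{c|S'|})$ are finite for some $c>0$. Then $\calG_\bH=\calG_{\bH'}$ if and only if
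\begin{equation}
\label{Eq:Resolvent}
\E{(B-S)^{-1}}=\E{(B-S')^{-1}}\qquad\text{for all }B\in\Mat{d}^+.
\end{equation}
\end{theorem}

Within this class, for instance, $\calG_\bH$ determines the mean eigenvalue distribution of the variance profile.

\section{Identifiability from Amplified Transforms}
\label{Section:Amplified}

We now ask how far the transform must be amplified to recover what is lost when $d\ge3$.

\begin{theorem}
\label{Thm:Amplified}
If $d\le k^2$, then $\calG^{(k)}$ separates mixing laws. If $d>2k^2$, then there are two different compactly supported mixing laws with the same $\calG^{(k)}$.
\end{theorem}

Hence the least order $k(d)$ that separates mixing laws satisfies $\sqrt{d/2}\le k(d)\le\lceil\sqrt d\,\rceil$. Together with Corollary \ref{Cor:Threshold} this gives $k(1)=k(2)=1$ and $k(3)=k(4)=2$. We do not settle the range $k^2<d\le2k^2$ for $k\ge2$.

\section{Example}

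Let $d=3$ and let $A$ have independent Rayleigh entries up to symmetry, as in the simulation in \cite{Diaz}. After scaling, $S$ has density $f(S)=\prod_{i\le j}e^{-S_{i,j}}$. Let $\chi$ be the probability density proportional to $\prod_{i\le j}S_{i,j}^6e^{-2S_{i,j}}$. Its derivatives of order at most five vanish on the boundary of $\calS$, so we may integrate $\calD^2\chi$ by parts. Since $\calD^2\chi/f$ is bounded, $f+\delta\calD^2\chi$ is a probability density for small $\delta>0$. Let $S'$ have this density.

By Lemma \ref{Lemma:Annihilation} below, equation (\ref{Eq:Criterion}) holds for smooth compactly supported $g$, and so for all $g$. Therefore $\calG_\bH=\calG_{\bH'}$. It follows that $B_0+C\bH C^*$ and $B_0+C\bH'C^*$ have the same mean spectral distribution for every selfadjoint $B_0$ and every invertible $C$ in $\Mat{3}$. On the other hand $\calD^2(S_{1,1}S_{2,2}S_{3,3})^2=8$, so
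\begin{equation*}
\E{(S_{1,1}S_{2,2}S_{3,3})^2}=8,\qquad\E{(S'_{1,1}S'_{2,2}S'_{3,3})^2}=8(1+\delta).
\end{equation*}
The entries of $S'$ are still standard exponential variables, by Corollary \ref{Cor:Classes}, but they are no longer independent. This dependence is invisible to $\calG$ and is detected by $\calG^{(2)}$.

\section{Proofs of the Main Results}
\label{Section:Proofs}

We use the following result of Helton, Rashidi Far and Speicher \cite{HRS}; see also \cite{MS}.

\begin{theorem}
\label{Thm:HRS}
Let $G$ be the Cauchy transform of a centered selfadjoint $\Mat{n}$-valued semicircular element with covariance $\eta$, and let $B\in\Mat{n}^+$. Then $G(B)$ is the only fixed point in $\Mat{n}^-$ of $Z\mapsto(B-\eta(Z))^{-1}$, and it is the limit of the iterates of this map from any point of $\Mat{n}^-$.
\end{theorem}

The element $\bH_S\otimes\I_k$ is semicircular with $\eta(Z)=S\,\Pi(Z)$. Take $B=\ii P$ with $P>0$. Iterating from $-\ii\I$ shows that $\ii G_S^{(k)}(\ii P)$ is selfadjoint, hence positive definite. Conversely, if $w\in\calO_P$ solves $w=Sp_P(w)$, then $-\ii V_P(w)$ is a fixed point in $\Mat{dk}^-$. Thus this equation has exactly one solution $w_S(P)$ in $\calO_P$, and
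\begin{equation}
\label{Eq:FixedPoint}
\ii G^{(k)}_S(\ii P)=V_P(w_S(P)),\qquad w_S(P)=S\,\Pi\big(\ii G_S^{(k)}(\ii P)\big).
\end{equation}

\begin{proof}[{\bf Proof of Proposition \ref{Prop:KacRice}}]
Fix $S$ and define $\Phi(w)=w-Sp_P(w)$ on $\calO_P$, so that $\Phi'(w)=\I+SC_P(w)$. For $\xi\in\calO_P$, the equation $\Phi(w)=\xi$ says that $w-\xi$ solves the fixed point equation for $P+\xi$. Its only solution is therefore $\Theta(\xi)=\xi+w_S(P+\xi)$, which is smooth in $\xi$ by (\ref{Eq:FixedPoint}). Hence $\Phi$ is a diffeomorphism from $\Phi^{-1}(\calO_P)$ onto $\calO_P$. Its Jacobian determinant is positive, because $\calO_P$ is connected and $\Phi'(\Theta(t\I))\to\I$ as $t\to\infty$.

Since $\ii G_S^{(k)}(\ii P+\ii\xi)=V_P(\Theta(\xi))$, the substitution $\xi=\Phi(w)$ gives the formula for fixed $S$. The same substitution bounds the integral of the norm of the integrand by $\int|\psi(\xi)|\,\|(P+\xi)^{-1}\|\dif\xi$, uniformly in $S$. We conclude by Fubini's theorem.
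\end{proof}

The recovery statements come from an expansion of the transform when $P^{-1}$ is close to a matrix of rank one. From now on $\mu$ denotes the difference of two mixing laws. It has total mass zero and finite absolute moments of all orders.

Fix $a=(a_1,\ldots,a_d)\in(\C^k)^d$ with $a_i^*a_j\ne0$ for all $i,j$, and a positive definite $W\in\Mat{dk}$. Put
\begin{equation*}
R_\eps=aa^*+\eps W,\qquad r=\Pi(aa^*),\qquad b=\Pi(W),\qquad\sigma=\sigma(S)=\langle r,Sr\rangle=\sum_{i,j}S_{i,j}|a_i^*a_j|^2.
\end{equation*}
On $\calS$ the form $\sigma$ is comparable to $|S|$. For $w\in\calV_k$ let $D_\eps(w)=\det(\I+R_\eps w)=\sum_c\eps^cD^{(c)}(w)$. The formula for the determinant of a rank one perturbation gives
\begin{equation}
\label{Eq:D}
D_\eps(w)=\det(\I+\eps Ww)\Big(1+\langle r,w\rangle-\eps(wa)^*(\I+\eps Ww)^{-1}W(wa)\Big).
\end{equation}
In particular $\deg D^{(c)}\le c+1$, $D^{(0)}=1+\langle r,w\rangle$, and
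\begin{equation*}
D^{(1)}(w)=\langle b,w\rangle+q(w),\qquad q(w)=\langle r,w\rangle\langle b,w\rangle-(wa)^*W(wa).
\end{equation*}
By the implicit function theorem, the auxiliary equation
\begin{equation}
\label{Eq:Auxiliary}
w=S\nabla D_\eps(w)
\end{equation}
has a solution $w^\circ(S)=Sr+O(\eps)$ that is analytic for small $\eps$, locally uniformly in $S$. Iterating the equation shows that its Taylor coefficients are polynomials in $S$. We write
\begin{equation*}
\Delta_\eps(S)=D_\eps(w^\circ(S))=1+\sigma+\sum_{c\ge1}\eps^c\Delta^{(c)}(S).
\end{equation*}
The first coefficient is
\begin{equation}
\label{Eq:DeltaOne}
\Delta^{(1)}(S)=D^{(1)}(Sr)+\langle Sr,\nabla D^{(1)}(Sr)\rangle=2\langle b,Sr\rangle+3q(Sr).
\end{equation}
Given $m\ge0$, define forms $F_{n,j}$ of degree $j$ by
\begin{equation*}
[\eps^m](\Delta_\eps-1-\sigma)^n=\sum_jF_{n,j},\qquad0\le n\le m,
\end{equation*}
and let $\nu_{n,j}$ be the image of the signed measure $F_{n,j}\,\mu$ under $\sigma$. The next lemma transfers our hypothesis to these measures.

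\begin{lemma}
\label{Lemma:Transfer}
Suppose that $\int G_S^{(k)}\dif\mu(S)=0$. Then for every $m\ge0$ and $\phi\in C_c^\infty(0,\infty)$,
\begin{equation}
\label{Eq:Transfer}
\sum_{n,j}\frac1{n!}\int\!\!\int_0^\infty\tau^{n+j}\phi^{(n)}\big(\tau(1+\tau x)\big)\frac{\dif\tau}{\tau}\,\dif\nu_{n,j}(x)=0.
\end{equation}
\end{lemma}

\begin{proof}
For $\eps,u>0$ let $P=R_\eps^{-1}$, $w=w_{uS}(P)$ and $p=p_P(w)=\nabla\log D_\eps(w)$. By (\ref{Eq:FixedPoint}),
\begin{equation*}
\kappa:=\langle p,w\rangle=\Tr\big(\I-\ii G^{(k)}_{uS}(\ii P)P\big)=dk-\Tr E\Big(\big(\I+\ii\sqrt u\,R_\eps(\bH_S\otimes\I_k)\big)^{-1}\Big).
\end{equation*}
Since $G_{uS}^{(k)}(B)=u^{-1/2}G_S^{(k)}(u^{-1/2}B)$, we have $\int\kappa\,\dif\mu=0$. For $R\ge0$ and selfadjoint $Y$,
\begin{equation*}
(\I+\ii RY)^{-1}=\I-\ii R^{1/2}(\I+\ii R^{1/2}YR^{1/2})^{-1}R^{1/2}Y
\end{equation*}
has norm at most $1+\|R\|\|Y\|$. Thus $\kappa$ is smooth in $(\eps,u)\in[0,1]\times(0,\infty)$, and each of its derivatives is bounded by a polynomial in $|S|$, locally uniformly in $u$. Let a dot denote $u\partial_u$ and put $J=1-(\kappa+\dot\kappa)/2$. We obtain
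\begin{equation}
\label{Eq:J}
\int[\eps^m]\left(\int_0^\infty\phi(u)J\,\frac{\dif u}{u}\right)\dif\mu(S)=0.
\end{equation}

From $w=uSp$ we get $\langle p,\dot w\rangle=\kappa+\langle w,\dot p\rangle$, and so $\kappa+\dot\kappa=2\langle p,\dot w\rangle$. As $\langle p,\dot w\rangle=u\partial_u\log D_\eps(w)$, this means that
\begin{equation*}
J=u\partial_u\log\big(u/D_\eps(w)\big).
\end{equation*}
Fix $S$ and a compact interval in $(0,\infty)$ whose image under $\tau\mapsto\tau(1+\tau\sigma)$ contains the support of $\phi$ in its interior. For small $\eps>0$, the map $\tau\mapsto u=\tau\Delta_\eps(\tau S)$ is an increasing diffeomorphism on this interval and its image still contains that support. The matrix $w^\circ=w^\circ(\tau S)$ solves $w=uS\nabla\log D_\eps(w)$. It belongs to $\calO_P$, because $\I+R_\eps^{1/2}w^\circ R_\eps^{1/2}>0$ holds at $\eps=0$ and hence for small $\eps$. By uniqueness $w^\circ=w_{uS}(P)$, so $u/D_\eps(w)=\tau$. Therefore the inner integral in (\ref{Eq:J}) equals $\int\phi(\tau\Delta_\eps(\tau S))\,\dif\tau/\tau$ over the chosen interval. Taylor's formula for $\phi$ now gives (\ref{Eq:Transfer}).
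\end{proof}

\begin{lemma}
\label{Lemma:Mellin}
Let $\nu_{n,j}$ be any finite family of signed measures on $[0,\infty)$, with finite absolute moments, that satisfies (\ref{Eq:Transfer}) for all $\phi$. Then for all sufficiently large non-integer $s$,
\begin{equation}
\label{Eq:Mellin}
\sum_{n,j}c_{n,j}(s)\int x^{s-j}\dif\nu_{n,j}(x)=0,
\end{equation}
where
\begin{equation*}
c_{n,j}(s)=\frac{(-1)^n}{n!}\frac{\Gamma(j-s)\Gamma(2s+n-j)}{\Gamma(-s)\Gamma(2s)}=\frac{(-2s)^n}{n!}\Big((-1/2)^j+O(1/s)\Big).
\end{equation*}
If the family consists of a single measure, that measure vanishes on $(0,\infty)$.
\end{lemma}

\begin{proof}
The substitution $u=\tau(1+\tau x)$ gives $\tau^{N-1}\dif\tau=u^{N-1}f_N(ux)\dif u$, where
\begin{equation*}
f_N(t)=\left(\frac{2}{1+\sqrt{1+4t}}\right)^{N-1}\frac1{\sqrt{1+4t}}.
\end{equation*}
After $n$ integrations by parts, (\ref{Eq:Transfer}) says that for all $u>0$
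\begin{equation}
\label{Eq:Kernel}
\sum_{n,j}u^j\int f_{n,j}(ux)\,\dif\nu_{n,j}(x)=0,\qquad f_{n,j}=\frac{(-1)^n}{n!}\prod_{l=0}^{n-1}(t\partial_t+j+l)\,f_{n+j}.
\end{equation}
The functions $f_{n,j}$ and all their derivatives are bounded on $[0,\infty)$. For such a function $f$ and non-integer $z>0$ put $\calM f(z)=\int_0^\infty t^{-z-1}(f-T)(t)\,\dif t$, where $T$ is the Taylor polynomial of $f$ at zero of degree $\lfloor z\rfloor$. This is the usual analytic continuation of the Mellin transform, and $\calM(tf')(z)=z\calM f(z)$. For $N\ge1$ and $-N/2<z<0$,
\begin{equation*}
\int_0^\infty t^{-z-1}f_N(t)\,\dif t=\int_0^\infty\tau^{-z-1}(1+\tau)^{-z-N}\dif\tau=\frac{\Gamma(-z)\Gamma(2z+N)}{\Gamma(z+N)}.
\end{equation*}
So $\calM f_N(z)$ is given by the last expression. This is also true for $N=0$, since $f_0=(1+f_1)/2$. Consequently $\calM f_{n,j}(s-j)=c_{n,j}(s)\Gamma(-s)\Gamma(2s)/\Gamma(s)$.

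Subtract from (\ref{Eq:Kernel}) its Taylor polynomial in $u$ of degree $\lfloor s\rfloor$, which may be computed under the integral sign, and integrate against $u^{-s-1}\dif u$. For each $x$ the term $(n,j)$ gives $x^{s-j}\calM f_{n,j}(s-j)$, and the integral of its absolute value is a constant times $x^{s-j}$. Fubini's theorem gives (\ref{Eq:Mellin}). The last assertion follows from analyticity in $s$ and uniqueness of the Mellin transform.
\end{proof}

The next two lemmas concern the case $k=1$. The first is a form of Lagrange inversion.

\begin{lemma}
\label{Lemma:Lagrange}
Let $k=1$, $U=D_\eps-D^{(0)}$ and $\theta>0$. As formal series in $\eps$,
\begin{equation*}
e^{-\theta(\Delta_\eps(S)-1)}=\det\big(\I-S\nabla^2U(\partial_y)\big)\exp\big(-\theta U(\partial_y)+\nabla U(\partial_y)^T\partial_p\big)\,e^{y^TSp}\Big|_{y=-\theta r,\ p=r}.
\end{equation*}
\end{lemma}

\begin{proof}
The Lagrange--Good formula \cite{Good,BCW} states that if $v=O(\eps)$ and $w^\circ=\xi+v(w^\circ)$, then
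\begin{equation*}
h(w^\circ)=\sum_\alpha\frac1{\alpha!}\partial_\xi^\alpha\Big(h(\xi)\det(\I-v'(\xi))\,v(\xi)^\alpha\Big)
\end{equation*}
as formal series in $\eps$, where $\alpha$ runs over all multi-indices. Apply it at $\xi=Sr$, with $v=S\nabla U$ and $h(w)=e^{-\theta r^Tw}e^{-\theta U(w)}$. At each order in $\eps$, the expression to be differentiated is $e^{-\theta r^T\xi}$ times a polynomial. For a polynomial $f$ we have $\partial_\xi^\alpha(f(\xi)e^{y^T\xi})=f(\partial_y)(y^\alpha e^{y^T\xi})$. Finally,
\begin{equation*}
\sum_\alpha\frac{(Sz)^\alpha}{\alpha!}\,y^\alpha e^{y^TSp}=\exp(z^T\partial_p)\,e^{y^TSp}
\end{equation*}
as formal series in $z$. Substituting $z=\nabla U(\partial_y)$, acting from the left, proves the formula.
\end{proof}

Let $\calH_m$ be the linear span of the forms $M(S)(x^TSx)^{m-j}$, where $0\le j\le m$, $M$ is a $j\times j$ minor and $x\in\R^d$. For a symmetric matrix $Q$ put
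\begin{equation*}
K_m(Q,S)=[\eps^m]\det(\I+\eps QS)\det(\I+\eps QS/2)^{-1/2}.
\end{equation*}
We will use the Gaussian integral in its formal version
\begin{equation}
\label{Eq:Gaussian}
\det(\I+\eps QS/2)^{-1/2}=\exp\Big(-\frac{\eps}{8\theta}\partial_x^TQ\partial_x\Big)e^{\theta x^TSx}\Big|_{x=0}.
\end{equation}
It shows that the coefficient of $\eps^l$ on the left is a linear combination of the forms $(x^TSx)^l$.

\begin{lemma}
\label{Lemma:Span}
Let $m\ge1$.
\begin{itemize}
\item[a)] The span of the forms $K_m(Q,\cdot)$, with $Q$ positive definite, contains $\calH_m$.
\item[b)] For symmetric $Q$ and $r,b\in\R^d$, the form $K_m(Q+rb^T+br^T,S)-K_m(Q,S)$ belongs to $\sum_i(Sr)_i\calH_{m-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) We work over $\C$. As $K_m$ is a polynomial in $Q$, the span does not change if we allow all complex symmetric $Q$. It is then invariant under the substitutions $S\mapsto h^TSh$, $h\in\mathrm{GL}_d(\C)$. Recall from \cite[Section 5.7]{GW} that the space of forms of degree $m$ is a direct sum of inequivalent irreducible subspaces $Z_\lambda$, indexed by the partitions $\lambda$ of $m$ with at most $d$ parts. The space $Z_\lambda$ has highest weight $2\lambda$ and is generated by $\prod_iM_i^{\lambda_i-\lambda_{i+1}}$, where $M_i$ is the leading principal minor of size $i$. In particular, its elements vanish on matrices whose rank is less than the number of parts of $\lambda$.

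Put $Y_j=Z_{(m-j,1^j)}$ for $0\le j<\min(m,d)$ and $Y_j=0$ otherwise, and let $\pi_j$ be the projection onto $Y_j$. The forms $(x^TSx)^l$ span $Z_{(l)}$. The $j\times j$ minors span $Z_{(1^j)}$, since their span is invariant and its weights have entries at most $2$. By Pieri's rule \cite[Section I.5]{Macdonald}, the highest weights in $Z_{(1^j)}\otimes Z_{(m-j)}$ are obtained by adding a horizontal strip to $(2^j)$. Keeping those with even parts, we get
\begin{equation}
\label{Eq:Pieri}
M(S)(x^TSx)^{m-j}\in Y_{j-1}\oplus Y_j\qquad\text{for every $j\times j$ minor $M$}.
\end{equation}
It is therefore enough to prove that $\pi_jK_m(\I,\cdot)\ne0$ for $0\le j<\min(m,d)$.

Write $e(\eps)=\det(\I+\eps S)=\sum_je_j\eps^j$ and $\gamma(\eps)=e(\eps)^{-1/2}=\sum_l\gamma_l\eps^l$, and let $\alpha_j=e_j\gamma_{m-j}$. The definition of $K_m$ and the identity $2e\gamma'+e'\gamma=0$ give
\begin{equation*}
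K_m(\I,\cdot)=\sum_{j=0}^m2^{j-m}\alpha_j,\qquad\sum_{j=0}^m(2m-j)\alpha_j=0.
\end{equation*}
By (\ref{Eq:Pieri}), only $\alpha_j$ and $\alpha_{j+1}$ survive the projection $\pi_j$. Thus
\begin{equation*}
2^{m-j}\pi_jK_m(\I,\cdot)=\Big(2-\frac{2m-j-1}{2m-j}\Big)\pi_j\alpha_{j+1}.
\end{equation*}
At an orthogonal projection of rank $j+1$, the form $\alpha_{j+1}$ equals $\binom{-(j+1)/2}{m-j-1}\ne0$ while $\pi_{j+1}\alpha_{j+1}$ vanishes. Hence $\pi_j\alpha_{j+1}\ne0$, which proves a).

b) It suffices to treat the derivative of $K_m$ at an arbitrary symmetric $Q$ in the direction $rb^T+br^T$. The derivative of $\det(\I+\eps QS)$ is $2\eps(Sr)^T\operatorname{adj}(\I+\eps QS)b$, and the coefficient of $\eps^j$ in each entry of the adjugate is a combination of $j\times j$ minors of $S$. By (\ref{Eq:Gaussian}), the derivative of $\det(\I+\eps QS/2)^{-1/2}$ is
\begin{equation*}
-\frac\eps2\sum_i(Sr)_i\left[\exp\Big(-\frac\eps8\partial_x^TQ\partial_x\Big)(b^T\partial_x)\big(x_ie^{x^TSx}\big)\right]_{x=0},
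\end{equation*}
and the coefficient of $\eps^l$ in the bracket is a combination of the forms $(x^TSx)^l$. The product rule finishes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Main}}]
By the Cauchy--Binet formula, $\det(\I+SC)$ is a linear combination of minors of $S$ with coefficients depending on $C$. Since $p_P(w)\in(0,\infty)^d$, equation (\ref{Eq:Criterion}) and Proposition \ref{Prop:KacRice} imply that $\calG_\bH(\ii P)=\calG_{\bH'}(\ii P)$ for all $P>0$. Thus $\calG_\bH=\calG_{\bH'}$.

Conversely, suppose that $\int G_S\,\dif\mu=0$. We prove by induction on $m\ge0$ that
\begin{equation}
\label{Eq:Induction}
\int F(S)e^{-r^TSr}\dif\mu(S)=0\qquad\text{for all }F\in\calH_m,\ r\in(0,\infty)^d.
\end{equation}
Assume this for all indices smaller than $m$. Take $a_i=\sqrt{r_i}$ and $W$ real. Then $q(w)=-w^TQw/2$, where
\begin{equation*}
Q=Q_0-rb^T-br^T,\qquad(Q_0)_{i,j}=2a_iW_{i,j}a_j.
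\end{equation*}
Note that $Q_0$ can be any real positive definite matrix.

Expand the operator in Lemma \ref{Lemma:Lagrange}. Its coefficient of $\eps^m$ is a linear combination of terms, each a $j\times j$ minor of $S$ times a derivative of some order $l$ in $(y,p)$. Each occurrence of $\eps^cD^{(c)}$, whether in $U$, in $\nabla U^T\partial_p$ or in the determinant, contributes at most $c+1\le2c$ to $2j+l$. Hence $2j+l\le2m$, and equality requires that only the part $\eps q$ of $U$ be used. The terms with $2j+l=2m$ therefore add up to
\begin{equation}
\label{Eq:Top}
[\eps^m]\det(\I+\eps SQ)\exp\Big(\frac{\eps\theta}2\partial_y^TQ\partial_y-\eps\,\partial_y^TQ\partial_p\Big).
\end{equation}
Introduce the variables $y=-\theta(\rho+x)$ and $p=\rho-x$. Then
\begin{equation*}
e^{y^TSp}=e^{-\theta\rho^TS\rho}e^{\theta x^TSx},\qquad\partial_y=-\frac{\partial_\rho+\partial_x}{2\theta},\qquad\partial_p=\frac{\partial_\rho-\partial_x}2,
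\end{equation*}
and we evaluate at $\rho=r$, $x=0$. A term with a $j\times j$ minor and $l'$ derivatives in $x$ vanishes if $l'$ is odd. Otherwise it is a derivative in $\rho$ of $F(S)e^{-\theta\rho^TS\rho}$ with $F\in\calH_{j+l'/2}$. By the induction hypothesis its integral against $\mu$ is zero unless $2j+l'=2m$. So only (\ref{Eq:Top}) contributes, and in it we may replace $\partial_\rho$ by zero. The exponent becomes $-\frac{\eps}{8\theta}\partial_x^TQ\partial_x$, and (\ref{Eq:Gaussian}) gives the case $\tau=1$ of
\begin{equation}
\label{Eq:Reduction}
\int[\eps^m]e^{-\theta(\Delta_\eps(\tau S)-1)}\dif\mu=\tau^m\int K_m(Q,S)e^{-\theta\tau\sigma}\dif\mu,\qquad\theta,\tau>0.
\end{equation}
The general case follows because the induction hypothesis is invariant under dilations of $\mu$.

Let $\nu$ be the image of $K_m(Q,\cdot)\mu$ under $\sigma$. Equation (\ref{Eq:Reduction}) says that
\begin{equation*}
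\sum_{n,j}\frac{\tau^j}{n!}\int h^{(n)}(\tau x)\,\dif\nu_{n,j}(x)=\tau^m\int h(\tau x)\,\dif\nu(x)
\end{equation*}
for $h(t)=e^{-\theta t}$. A tempered distribution supported in $[0,\infty)$ is determined by its Laplace transform, so this holds for all $h\in C_c^\infty(\R)$. Take $h(t)=\phi(\tau(1+t))$ and integrate against $\dif\tau/\tau$. By Lemma \ref{Lemma:Transfer}, the single measure $\nu$ satisfies (\ref{Eq:Transfer}) with $(n,j)=(0,m)$. By Lemma \ref{Lemma:Mellin} it vanishes on $(0,\infty)$. It has no mass at zero either: for $m\ge1$ because $K_m(Q,0)=0$, and for $m=0$ because $\mu(\calS)=0$. In particular
\begin{equation*}
\int K_m(Q,S)e^{-r^TSr}\dif\mu=0.
\end{equation*}
For $m=0$ this is (\ref{Eq:Induction}). For $m\ge1$, differentiating the induction hypothesis in $r_i$ gives $\int(Sr)_iFe^{-r^TSr}\dif\mu=0$ for $F\in\calH_{m-1}$. So Lemma \ref{Lemma:Span} b) allows us to replace $Q$ by $Q_0$, and Lemma \ref{Lemma:Span} a) completes the induction.

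Now let $y,p\in(0,\infty)^d$, $r=(y+p)/2$ and $x=(y-p)/2$. Then $e^{-y^TSp}=e^{-r^TSr}\sum_l(x^TSx)^l/l!$, and $|x^TSx|\le r^TSr$ on $\calS$ because $|x_i|\le r_i$. Dominated convergence and (\ref{Eq:Induction}) give $\int M(S)e^{-y^TSp}\dif\mu=0$ for every minor $M$. Uniqueness of the Laplace transform in $y$ yields (\ref{Eq:Criterion}).
\end{proof}

For Corollary \ref{Cor:Threshold} we need one more computation.

\begin{lemma}
\label{Lemma:Annihilation}
Let $d\ge3$. Then $\calD^2\big(M(S)g(Sp)\big)=0$ for every minor $M$, every smooth $g$ and every $p\in(0,\infty)^d$.
\end{lemma}

\begin{proof}
Fix the entries of $S$ outside its leading $3\times3$ block. A minor of $S$ is then a linear combination of minors of this block, so we may assume that $d=3$. A substitution $S\mapsto h^TSh$ with $h\in\mathrm{GL}_3(\R)$ multiplies $\calD$ by a constant and preserves the span of the minors. Working on all real symmetric matrices, we may thus replace $p$ by the first basis vector. Our function is then a combination of $1$, $S_{2,2}$, $S_{2,3}$, $S_{3,3}$ and $\Omega=S_{2,2}S_{3,3}-S_{2,3}^2$, with coefficients that depend only on the first row. Write
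\begin{equation*}
\calD=\partial_{1,1}(\partial_{2,2}\partial_{3,3}-\partial_{2,3}^2)-\mathcal E,\qquad\mathcal E=\partial_{1,3}^2\partial_{2,2}-2\partial_{1,2}\partial_{1,3}\partial_{2,3}+\partial_{1,2}^2\partial_{3,3}.
\end{equation*}
Every term of $\calD^2-\mathcal E^2$ has at least three derivatives in the lower $2\times2$ block, so it gives zero. Every term of $\mathcal E^2$ has two, so only the part $f\Omega$ remains, with $f$ a function of the first row. Since $\partial_{2,2}\partial_{3,3}\Omega=1$ and $\partial_{2,3}^2\Omega=-1/2$, we get $\mathcal E^2(f\Omega)=(2-4/2)\,\partial_{1,2}^2\partial_{1,3}^2f=0$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:Threshold}}]
By Theorem \ref{Thm:Main}, $\calG_\bH$ determines $\mathbb E(e^{-\Tr(\Xi S)})$ for $\Xi=(yp^T+py^T)/2$ with $y,p\in(0,\infty)^d$. For $d=1$ these are all $\Xi>0$. For $d=2$ they are the matrices with positive entries and $\Xi_{1,2}^2\ge\Xi_{1,1}\Xi_{2,2}$. In both cases they contain an open set, so the Laplace transform of $S$, and hence its law, is determined.

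Let $d\ge3$ and let $\chi\ne0$ be smooth with compact support in the interior of $\calS$. The function $\calD^2\chi$ has integral zero, and its Fourier transform shows that it is not identically zero. By Lemma \ref{Lemma:Annihilation} and integration by parts, $\int M(S)g(Sp)\calD^2\chi\,\dif S=0$ for smooth $g$, and hence for bounded Borel $g$. Theorem \ref{Thm:Main}, applied to the normalized positive and negative parts of $\calD^2\chi$, gives $\int G_S(B)\calD^2\chi\,\dif S=0$. As $\chi$ is arbitrary, $\calD^2G_S(B)=0$. Finally, if a density is bounded away from zero on the support of $\chi$, adding $\delta\calD^2\chi$ with $\delta$ small produces new densities with the same transform.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:Classes}}]
The law of $Sp$ is determined for all $p\in(0,\infty)^d$. Letting $p$ tend to a basis vector gives the law of a row. If $S\ne S_0$ then $Sp\ne S_0p$ for almost every $p$, so $\mathbb P(S=S_0)=\int_{(0,1)^d}\mathbb P(Sp=S_0p)\,\dif p$. The remaining assertions follow at once.
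\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Resolvent}}]
A signed measure with an exponential moment is determined by its moments. Hence (\ref{Eq:Criterion}) holds if and only if $\mu$ annihilates all the polynomials $M(S)(y^TSp)^l$. By polynomial dependence we may let $y$ and $p$ range over $\C^d$.

We claim that (\ref{Eq:Resolvent}) holds if and only if $\mu$ annihilates $\Tr((RS)^n)$ for all $n\ge1$ and $R\in\Mat{d}$. For $R>0$ and $\Im z>0$,
\begin{equation*}
(zR^{-1}-S)^{-1}=R^{1/2}(z-R^{1/2}SR^{1/2})^{-1}R^{1/2}.
\end{equation*}
So (\ref{Eq:Resolvent}) is equivalent to equality, for all $R>0$, of the mean matrix-valued spectral measures of $R^{1/2}SR^{1/2}$ and $R^{1/2}S'R^{1/2}$. These have exponential moments. Thus the condition is that $\int S(RS)^{n-1}\dif\mu=0$ for all $n\ge1$ and all $R>0$, or equivalently all $R$. This says that the gradient of the homogeneous polynomial $R\mapsto\int\Tr((RS)^n)\dif\mu$ vanishes, which proves the claim.

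It remains to show that the two families of polynomials have the same span in each degree $n$. We do so on all of $\Mat{d}$. Under left and right multiplication by $\mathrm{GL}_d(\C)$, the homogeneous polynomials of degree $n$ on $\Mat{d}$ split into inequivalent irreducible spaces $N_\lambda$, where $N_\lambda$ is spanned by the matrix coefficients of the representation with highest weight $\lambda$ \cite[Section 5.6]{GW}. In terms of Schur functions, $\Tr(S^n)=\sum_j(-1)^js_{(n-j,1^j)}(S)$ \cite[Chapter I]{Macdonald}. So the polynomials $\Tr((RS)^n)$, whose span is invariant, span $\bigoplus_jN_{(n-j,1^j)}$. For fixed $j$, the polynomials $M(S)(y^TSp)^{n-j}$ with $M$ of size $j$ span the matrix coefficients of $\Lambda^j\C^d\otimes\mathrm{Sym}^{n-j}\C^d$. By Pieri's rule this representation has the components $(n-j,1^j)$ and $(n-j+1,1^{j-1})$, whenever these are partitions with at most $d$ parts. Summing over $j$ gives the same space.
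\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Amplified}}]
Suppose first that $d>2k^2$. Let $\mathcal L=\det(\partial_{i,j})_{i,j=1}^d$ and $N=dk^2$. For $y,p\in\calV_k$, expanding the blocks in an orthonormal basis shows that $\langle y,Sp\rangle=\Tr(\Xi S)$ with $\Xi$ symmetric of rank at most $2k^2$. Thus $\det\Xi=0$. If $F$ is a polynomial of degree at most $N$, then $\mathcal L^{N+1}(F(S)e^{\ii\Tr(\Xi S)})$ is a combination of derivatives of order at most $N$ in $\Xi$ of $(\det\Xi)^{N+1}e^{\ii\Tr(\Xi S)}$, so it vanishes at such $\Xi$. By Fourier inversion,
\begin{equation*}
\mathcal L^{N+1}\big(\psi(w-Sp)\det(\I+SC)\big)=0
\end{equation*}
for all $\psi\in C_c^\infty(\calV_k)$, all $w,p\in\calV_k$ and all linear maps $C$ on $\calV_k$. Let $f$ be the uniform density on a ball in the interior of $\calS$, and let $\chi\ne0$ be smooth and supported inside this ball. For small $\delta\ne0$ the densities $f$ and $f+\delta\mathcal L^{N+1}\chi$ are different, and by Proposition \ref{Prop:KacRice} they have the same $\calG^{(k)}$.

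Suppose now that $d\le k^2$ and $\int G_S^{(k)}\dif\mu=0$. Let $\mathcal U$ be the set of $a\in(\C^k)^d$ for which all $a_i^*a_j\ne0$ and the matrices $r_i=a_ia_i^*$ are linearly independent. It is open, and it is non-empty because matrices of the form $zz^*$ span the selfadjoint $k\times k$ matrices. For $a\in\mathcal U$ and a polynomial $F$ put
\begin{equation*}
\Lambda_s(F)=\int_{S\ne0}F(S/\sigma)\,\sigma^s\,\dif\mu(S).
\end{equation*}
This is holomorphic for $\Re s>0$, and $\Lambda_s(\sigma F)=\Lambda_s(F)$. We prove by induction on $m$ that $\Lambda_s(F)=0$ for all forms $F$ of degree $m$, all $s>0$ and all $a\in\mathcal U$. The case $m=0$ follows from Lemmas \ref{Lemma:Transfer} and \ref{Lemma:Mellin}. Let $m\ge1$, fix $a\in\mathcal U$, and let $\mathcal N(s)$ be the maximum of $|\Lambda_s(F)|$ over the monomials $F$ of degree $m$.

Let $\calT=\{\Pi(za^*+az^*)\mid z\in\C^{dk}\}$, a subspace of $\calV_k$ that contains $r$. We call the linear forms $\langle\xi,Sr\rangle$ with $\xi\in\calT$ {\it tangent}. They are exactly the directional derivatives of $\sigma$ with respect to $a$. We say that a polynomial has weight at most $h$ if it is a linear combination of products $\sigma^lt_1\cdots t_jF$, where the $t_i$ are tangent, $F$ is a form and $j+2\deg F\le h$.

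{\it Step 1: the forms $F_{n,j}$ have weight at most $2m$.} Choose an orthonormal basis $(\xi_\alpha)$ of $\calV_k$ adapted to the subspaces $\R r\subset\calT\subset\calV_k$. Give the coordinate $w_\alpha=\langle\xi_\alpha,w\rangle$ the weight $h_\alpha=0$, $1$ or $2$, according to the first of these subspaces that contains $\xi_\alpha$, and give $\eps$ the weight $-2$. The entries of $wa$ have weight at most $1$, because $2\Re(z^*wa)=\langle\Pi(za^*+az^*),w\rangle$. By (\ref{Eq:D}), $D_\eps$ has weight at most $0$, and so $\partial D_\eps/\partial w_\beta$ has weight at most $-h_\beta$. The linear form $\langle\xi_\alpha,S\xi_\beta\rangle$ has weight at most $h_\alpha+h_\beta$. Equation (\ref{Eq:Auxiliary}) reads
\begin{equation*}
w_\alpha=\sum_\beta\langle\xi_\alpha,S\xi_\beta\rangle\frac{\partial D_\eps}{\partial w_\beta}(w).
\end{equation*}
Iterating it from $w=Sr$ shows that $w^\circ_\alpha$ has weight at most $h_\alpha$. Hence $\Delta_\eps$ has weight at most $0$, which gives the assertion.

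{\it Step 2: if $j+2\deg F\le2m$, then as $s\to\infty$ the quantity $\Lambda_s(t_1\cdots t_jF)$ is $O(\mathcal N(s))$, and it is $O(\mathcal N(s)/s)$ when $j\ge1$.} We use induction on $j$. For $j=0$ this follows from the definition of $\mathcal N$ and the hypothesis on degrees below $m$. For $j\ge1$ we have $g:=\deg F<m$, so $\int F\sigma^{s-g}\dif\mu=0$ for all $a\in\mathcal U$ and large $s$. Differentiate this identity with respect to $a$ in the $j$ directions that produce $t_1,\ldots,t_j$. The chain rule gives
\begin{equation*}
\sum_\pi(s-g)(s-g-1)\cdots(s-g-|\pi|+1)\,\Lambda_s\Big(F\prod_{I\in\pi}\partial_I\sigma\Big)=0,
\end{equation*}
where $\pi$ runs over the set partitions of $\{1,\ldots,j\}$ and $\partial_I$ is the derivative in the directions indexed by $I$. The partition into singletons gives $\Lambda_s(t_1\cdots t_jF)$ with a coefficient of order $s^j$. Any other partition has a coefficient $O(s^{j-1})$. Each of its blocks with at least two elements produces a linear form, which we absorb into $F$. The resulting product has fewer than $j$ tangent factors and still has weight at most $2m$, so its value under $\Lambda_s$ is $O(\mathcal N(s))$. This proves Step 2.

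{\it Step 3: conclusion.} By Lemmas \ref{Lemma:Transfer} and \ref{Lemma:Mellin}, $\sum_{n,j}c_{n,j}(s)\Lambda_s(F_{n,j})=0$ for large non-integer $s$. By Steps 1 and 2, every $\Lambda_s(F_{n,j})$ is $O(\mathcal N(s))$. Dividing by $(-2s)^m/m!$ and using $\sum_jF_{m,j}=(\Delta^{(1)})^m$, we obtain
\begin{equation*}
\Lambda_s\big(\Delta^{(1)}(-S/2)^m\big)=O(\mathcal N(s)/s).
\end{equation*}
Let $L(S)=\langle b,Sr\rangle$. By (\ref{Eq:DeltaOne}),
\begin{equation*}
\Delta^{(1)}(-S/2)=-L+\tfrac34\sigma L-\tfrac34\big((Sr)a\big)^*W\big((Sr)a\big),
\end{equation*}
and the last term is a linear combination of products of two tangent forms. Under $\Lambda_s$ we may replace $\sigma$ by $1$, so Step 2 gives $(-1/4)^m\Lambda_s(L^m)=O(\mathcal N(s)/s)$.

As $W$ varies, $b$ ranges over an open subset of $\calV_k$. Since the $r_j$ are linearly independent, $L(S)=\sum_{i,j}S_{i,j}\Tr(b_ir_j)$ ranges over an open set of linear forms. Finitely many of the powers $L^m$ therefore span the forms of degree $m$, and $\mathcal N(s)=O(\mathcal N(s)/s)$. Thus $\mathcal N(s)=0$ for all large non-integer $s$, and analyticity of $\Lambda_s$ completes the induction.

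By uniqueness of the Mellin transform, for every form $F$ the image of $F\mu$ under $\sigma$ vanishes on $(0,\infty)$. Hence all the moments of the restriction of $e^{-\sigma}\mu$ to $\calS\setminus\{0\}$ are zero. This measure has an exponential moment, so it is zero. Since $\mu(\calS)=0$, we conclude that $\mu=0$.
\end{proof}

\end{document}
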